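\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\vect}{vec}

\title{A Scalar Proof of the Sharpness Formula\\ in Deep Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The largest eigenvalue of the Hessian at a minimum determines the step sizes for which that minimum is linearly stable under gradient descent. For deep matrix factorization, \citet{kamber} expressed this eigenvalue, at every global minimizer, as twice the spectral norm of a sum of Kronecker products. Existing derivations construct the Jacobian of the matrix product, factor the Hessian through it, and then reverse the two factors. We prove the full theorem from the gradient of a scalar function, without constructing the Jacobian or factoring the Hessian. The loss is the largest squared component of the residual along a unit direction, so its sharpness is twice the largest squared gradient norm of such a component. That gradient can be read off one layer at a time.
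\end{abstract}

\section{Introduction}

An overparameterized model can fit its training data in many ways, and gradient descent (GD) does not treat these solutions alike. With step size $\eta$, a minimum is linearly stable exactly when its \emph{sharpness}, the largest eigenvalue of the Hessian of the loss, is at most $2/\eta$ \citep{wu}. A formula for the sharpness therefore tells us which solutions are stable at a given step size.

Deep matrix factorization is one of the few multilayer models for which such a formula is available at every minimizer \citep[Theorem~3.1]{kamber}. The formula equates the top eigenvalue of a matrix on the space of parameters with that of a matrix on the space of targets. All derivations known to us connect the two spaces through the Jacobian of the product map and its adjoint (Table~\ref{tab}). That construction describes the entire Hessian, although the theorem asks for one number. This suggests the following question.

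\begin{center}
\emph{Can the sharpness be found from the gradient of a scalar function alone?}
\end{center}

The proof of Theorem~\ref{thm} shows that it can. The idea is to write the loss as a maximum of scalar squares \emph{before} taking any derivative.

\begin{table}[ht]
\centering
\caption{What each derivation of the sharpness at an arbitrary minimizer computes.}
\label{tab}
\resizebox{\textwidth}{!}{%
\begin{tabular}{|l|l|l|}
\hline
Work & Derivative computed & Auxiliary operator \\
\hline
\citet[Lemma~3, Section~5]{mulayoff} & All blocks of the Hessian & Block Kronecker matrix \\
\citet[Appendices~A, C.1]{kamber} & Second directional derivative of the loss & Block Kronecker matrix \\
\citet[Lemma~11]{fang} & Hessian, as a pullback & Differential of the product \\
Theorem~\ref{thm} (this paper) & Gradient of a scalar function & None \\
\hline
\end{tabular}}
\end{table}

\subsection{Contributions}

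The formula is known, and our contribution is its proof.
\begin{itemize}
\item We prove the formula at \textbf{every} exact factorization, for all depths, widths and ranks (Theorem~\ref{thm}). The proof consists of one gradient, one Taylor expansion and an exchange of two maxima.
\item We read the scalar and depth-$2$ formulas off the same gradient (Corollaries~\ref{cor:scalar} and~\ref{cor:two}). The argument also covers non-Euclidean parameter norms and general input covariances (Remark~\ref{rem:ext}).
\end{itemize}
Section~\ref{sec:discussion} compares the proof, step by step, with the shortest earlier argument.

\subsection{Related Work}

\textbf{Sharpness Formulas.} \citet{mulayoff} factored the Hessian at a minimum as $2\Phi\Phi^\top$ and passed to $2\Phi^\top\Phi$. In their Section~5 they obtained the sharpness as a maximum over unit-norm matrices. That expression is equivalent to Theorem~\ref{thm}, and it is the maximum at which our proof arrives. \citet{kamber} stated the Kronecker form and proved it from two lemmas on second directional derivatives and a block-matrix calculation. The most compact treatment we know is that of \citet[Lemma~11]{fang}, who factor the Hessian in operator notation and allow a general input covariance.

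\textbf{Gauss--Newton and Gram Matrices.} Building on \citet{singh}, \citet[Section~4.1]{zhao} showed that the same sum of Kronecker products carries the nonzero spectrum of the Gauss--Newton matrix. A sum of this form also serves as the Gram matrix in the convergence analysis of \citet{du}.

\textbf{Variational Arguments.} The devices we use are classical. Exchanging two maxima is the textbook way to show that an operator and its adjoint have the same norm. Expanding a maximum through the functions under it is the idea behind the theorem of \citet{danskin}. We invoke neither result. Measuring flatness by the maximal growth of the loss near a point is the viewpoint developed by \citet{josz}.

\section{Notation and Problem Setup}
\label{sec:setup}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, which for matrices are the Frobenius ones. The spectral norm is $\sigma_{\max}$, the Kronecker product is $\otimes$, and $\vect$ stacks the columns of a matrix.

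Fix a target $M\in\R^{d_L\times d_0}$. The factors $W_i\in\R^{d_i\times d_{i-1}}$, $1\le i\le L$, are vectorized and stacked into $w\in\R^N$. The loss and the set of exact factorizations are
\[
\cL(w)=\|M-W_L\cdots W_1\|^2,
\qquad
\Omega=\{w\in\R^N: W_L\cdots W_1=M\}.
\]
\citet{kamber} assume that $L\ge2$, that $M\neq0$, and that every $d_i$ is at least $\min\{d_0,d_L\}$. Then $\Omega$ is nonempty, so it is the set of all global minimizers. We need only that the point under study lies in $\Omega$. For such a point $w^*$, put
\[
A_i=W_L^*\cdots W_{i+1}^*,
\qquad
B_i=W_{i-1}^*\cdots W_1^*,
\qquad
S=\sum_{i=1}^L B_i^\top B_i\otimes A_iA_i^\top,
\]
where empty products are identity matrices.

Besides Taylor's formula, we use the Cauchy--Schwarz inequality, the Rayleigh quotient of a symmetric matrix $Q$, and two rules of matrix algebra:
\begin{gather}
\max_{\|x\|=1}\langle x,y\rangle^2=\|y\|^2,
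\qquad
\max_{\|x\|=1}x^\top Qx=\lambda_{\max}(Q),
\label{eq:max}\\
\langle Z,AUB\rangle=\langle A^\top ZB^\top,U\rangle,
\qquad
\vect(AUB)=(B^\top\otimes A)\vect(U).
\label{eq:alg}
\end{gather}

\section{Sharpness in Deep Matrix Factorization}
\label{sec:main}

We first prove the general formula and then specialize it.

\begin{theorem}[{\citealp[Theorem~3.1]{kamber}}]
\label{thm}
Every $w^*\in\Omega$ satisfies
\[
\lambda_{\max}\big(\nabla^2\cL(w^*)\big)
=2\,\sigma_{\max}\Big(\sum_{i=1}^L B_i^\top B_i\otimes A_iA_i^\top\Big).
\]
\end{theorem}

\begin{proof}
Let $Z$ and $u$ range over the unit spheres of $\R^{d_L\times d_0}$ and $\R^N$. By Cauchy--Schwarz,
\[
\cL(w)=\max_Z f_Z(w)^2,
\qquad\text{where}\quad
f_Z(w)=\langle Z,\,W_L\cdots W_1-M\rangle .
\]
Adding $U$ to the $i$th factor of $w^*$ alone changes $f_Z$ from $0$ to $\langle Z,A_iUB_i\rangle=\langle A_i^\top ZB_i^\top,U\rangle$. Hence, by \eqref{eq:alg}, the gradient $g_Z=\nabla f_Z(w^*)$ satisfies
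\begin{equation}
\label{eq:grad}
\|g_Z\|^2
=\sum_{i=1}^L\|A_i^\top ZB_i^\top\|^2
=\sum_{i=1}^L\langle Z,A_iA_i^\top ZB_i^\top B_i\rangle
=\vect(Z)^\top S\vect(Z).
\end{equation}
For fixed $u$, we have $f_Z(w^*+tu)=t\langle g_Z,u\rangle+O(t^2)$ as $t\to0$. This holds uniformly in $Z$, since the left side is a polynomial in $t$ with coefficients linear in $Z$. Squaring and maximizing over $Z$ gives
\begin{equation}
\label{eq:taylor}
\cL(w^*+tu)=t^2\max_Z\,\langle g_Z,u\rangle^2+O(|t|^3).
\end{equation}
By Taylor's formula, the coefficient of $t^2$ is $\frac12u^\top\nabla^2\cL(w^*)u$. Therefore, by \eqref{eq:max} and \eqref{eq:grad},
\begin{equation}
\label{eq:swap}
\tfrac12\lambda_{\max}\big(\nabla^2\cL(w^*)\big)
=\max_u\max_Z\,\langle g_Z,u\rangle^2
=\max_Z\max_u\,\langle g_Z,u\rangle^2
=\max_Z\|g_Z\|^2
=\lambda_{\max}(S).
\end{equation}
The symmetric matrix $S$ is positive semidefinite by \eqref{eq:grad}, so $\lambda_{\max}(S)=\sigma_{\max}(S)$.
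\end{proof}

In two settings the best $Z$ is apparent, which recovers Corollaries~3.2 and~3.3 of \citet{kamber}.

\begin{corollary}
\label{cor:scalar}
If $d_0=d_L=1$ and $w^*\in\Omega$, then
\[
\lambda_{\max}\big(\nabla^2\cL(w^*)\big)=2\sum_{i=1}^L\sigma_{\max}(A_i)^2\,\sigma_{\max}(B_i)^2 .
\]
\end{corollary}

\begin{proof}
Here $Z=\pm1$, and $A_i^\top B_i^\top$ is an outer product of two vectors, with norm $\sigma_{\max}(A_i)\sigma_{\max}(B_i)$. Apply \eqref{eq:grad} and \eqref{eq:swap}.
\end{proof}

\begin{corollary}
\label{cor:two}
If $L=2$ and $w^*\in\Omega$, then
\[
\lambda_{\max}\big(\nabla^2\cL(w^*)\big)=2\big(\sigma_{\max}(W_1^*)^2+\sigma_{\max}(W_2^*)^2\big).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:grad},
\[
\|g_Z\|^2=\|W_2^{*\top}Z\|^2+\|ZW_1^{*\top}\|^2\le\sigma_{\max}(W_2^*)^2+\sigma_{\max}(W_1^*)^2 .
\]
Equality holds at $Z=pq^\top$, where $p$ is a top left singular vector of $W_2^*$ and $q$ is a top right singular vector of $W_1^*$. Apply \eqref{eq:swap}.
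\end{proof}

\begin{remark}
\label{rem:ext}
The expansion \eqref{eq:taylor} holds for every $u\in\R^N$. Thus, for any norm $\nu$ on $\R^N$ with dual norm $\nu_*$, the same exchange gives
\[
\max_{\nu(u)=1}u^\top\nabla^2\cL(w^*)u=2\max_{\|Z\|=1}\nu_*(g_Z)^2 .
\]
The left side is the generalized sharpness studied by \citet{islamov}. Likewise, an input covariance $\Sigma$ leads to the loss $\|(M-W_L\cdots W_1)\Sigma^{1/2}\|^2$, up to an additive constant. Multiplying the residual in $f_Z$ by $\Sigma^{1/2}$ proves Theorem~\ref{thm} for this loss, with $B_i\Sigma^{1/2}$ in place of $B_i$.
\end{remark}

\section{Discussion}
\label{sec:discussion}

We now identify what the proof saves and where it stops.

\paragraph{The Hessian Need Not Be Factored.}
In the operator notation of \citet{fang}, the shortest form of the earlier argument has five steps.
\begin{enumerate}
\item[(a)] Differentiate the product map to obtain $J(U_1,\dots,U_L)=\sum_iA_iU_iB_i$.
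\item[(b)] Apply the second-order chain rule and discard the residual term, so that the Hessian is $2J^*J$.
\item[(c)] Compute the adjoint $J^*$.
\item[(d)] Use the fact that $J^*J$ and $JJ^*$ have the same nonzero eigenvalues.
\item[(e)] Compose $J$ with $J^*$ and identify the result with $S$.
\end{enumerate}
Our proof keeps the calculation in (c), where it is simply the gradient of $f_Z$. The squared length of that gradient takes the place of (e), and step (a) is not needed. The two general results, (b) and (d), are not invoked. In their place we square a scalar expansion and reorder two maxima. The only added cost is the sentence on uniformity before \eqref{eq:taylor}.

\paragraph{Limitations.}
The proof is much shorter than that of \citet{kamber}. Compared with (a)--(e), which also fits in a few lines once (b) and (d) are quoted, it saves constructions and prerequisites rather than length. It rests on the same duality between parameters and targets, applied to the loss instead of its Hessian. The factorization also yields the whole nonzero spectrum, which Theorem~\ref{thm} does not assert and our proof does not address.

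Finally, we use the zero residual through $f_Z(w^*)=0$. This hypothesis cannot be removed: Appendix~\ref{app} gives a global minimizer of a network with a bottleneck at which the formula is false.

\section{Conclusion}

At an exact factorization, the sharpness of the squared-error loss is twice the largest squared gradient norm among the unit-direction components of the residual. The squared gradient norm is a quadratic form in the direction, and its matrix is the sum of Kronecker products in the formula of \citet{kamber}. These two observations prove the formula at every minimizer in their setting.

\appendix

\section{On Minimizers with Nonzero Residual}
\label{app}

The following example lies outside the setting of Theorem~\ref{thm} and plays no part in its proof.

\paragraph{Counterexample.}
Let $L=3$, let $(d_0,d_1,d_2,d_3)=(2,2,1,2)$, and take
\[
M=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad
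W_1^*=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad
W_2^*=\begin{pmatrix}1&0\end{pmatrix},\qquad
W_3^*=\begin{pmatrix}1\\0\end{pmatrix}.
\]
Every product $W_3W_2W_1$ has rank at most one and so annihilates a unit vector. Hence $\cL\ge1=\cL(w^*)$, and $w^*$ is a global minimizer. Define $A_i$, $B_i$ and $S$ as in Section~\ref{sec:setup}. For $Z$ with rows $(a,b)$ and $(c,d)$,
\[
\sum_{i=1}^3\|A_i^\top ZB_i^\top\|^2
=(a^2+b^2)+\big(a^2+(a+b)^2\big)+(a^2+c^2)
=4a^2+2ab+2b^2+c^2 ,
\]
so $2\sigma_{\max}(S)=6+2\sqrt2<9$.

Now let $u$ be the direction with blocks
\[
U_1=\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad
U_2=\begin{pmatrix}1&2\end{pmatrix},\qquad
U_3=\begin{pmatrix}1\\-1\end{pmatrix},
\]
so that $\|u\|^2=9$. The product of the factors at $w^*+tu$ is
\[
\begin{pmatrix}1+t\\-t\end{pmatrix}
\begin{pmatrix}1+4t+t^2&\;3t+t^2\end{pmatrix},
\]
which gives
\[
\cL(w^*+tu)=(5t)^2+(3t)^2+t^2+(1+3t^2)^2+O(|t|^3)=1+41t^2+O(|t|^3).
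\]
Consequently $\lambda_{\max}(\nabla^2\cL(w^*))\ge 82/9>9>2\sigma_{\max}(S)$.

\end{document}
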